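# Rigorous robust optimal control under additive uncertainty: optimal set propagation and ETH-tight run time

Claude

*Autonomous unpublished manuscript*

**Summary**

Rigorous methods for open-loop robust optimal control carry along a finite description of the reachable set and accept some conservatism in return. We determine the worst-case exponent of this trade-off for control-affine systems with $C^2$-bounded vector fields and an additive disturbance confined to a time-varying compact convex set. We construct a set propagator with conservatism $\varepsilon$ that stores $O(\varepsilon^{-4/5}\log^4(1/\varepsilon))$ bits about the control, whatever the state dimension. In fixed dimension, with piecewise constant polytopic input sets and Lipschitz cost and state constraints, it yields a global solution algorithm whose run time is exponential in the same quantity. The first exponent cannot be lowered, and neither can the second unless the exponential time hypothesis (ETH) fails. For each exponent below $4/5$, both lower bounds hold for one fixed system with quadratic vector fields, with time-varying polytopes that depend on $\varepsilon$. Under ETH, the open-loop min-max problem in sufficiently large fixed dimension is therefore exponentially harder than its feedback counterpart.

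**KEYWORDS**

computational complexity, moment expansion, robust optimal control, set propagation, time-varying uncertainty

## 1 | INTRODUCTION

A control is robustly feasible if the state respects its constraints for every admissible disturbance. When the disturbance varies in time, a certificate of this property has to account for an infinite-dimensional family of trajectories. Moreover, the certificate changes with the control, which is itself being optimized. Numerical methods deal with this by replacing the reachable set with a finitely described enclosure. Two questions then arise. How much must an enclosure remember in order to be accurate to within $\varepsilon$? And how much work is needed to find a control that is robustly optimal to this accuracy?

Set-propagation methods traditionally use enclosures of a prescribed shape, such as ellipsoids or zonotopes.[1,2] They are inexpensive, but a fixed shape generally cannot be made arbitrarily accurate. Houska, Li, and Chachuat[3] addressed this limitation by expanding the disturbance into $N$ moments and enclosing only the remainder. They bounded the resulting conservatism by $O(N^{-1/2})$ and identified the balance between accuracy and effort as a central issue. Related expansions of the control underlie complete-search methods for global optimal control.[4,5] An elementary alternative is to store rounded averages of the control on a grid of mesh $\varepsilon$. Up to logarithms, this takes $\varepsilon^{-1}$ bits and leads to a search among $\exp(\varepsilon^{-1})$ candidates. We are not aware of a better bound for the min-max problem that holds in every state dimension.

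There are reasons to hope for much more. Without disturbances, controls admit higher-order approximations based on moments and iterated integrals.[6,7] For bilinear systems, a number of iterated integrals that grows more slowly than every power of $1/\varepsilon$ already determines the terminal state.[8] Furthermore, min-max problems with state feedback can be solved in fixed dimension in time polynomial in $1/\varepsilon$.[9] On the other hand, a lack of observations is known to cause intractability in Markov decision processes, motion planning, and discrete planning.[10-12] These hardness results do not give the dependence on the accuracy for smooth dynamics.

This paper answers both questions for additive uncertainty, and the exponent is $4/5$ in both cases. Section 2 states the assumptions. Section 3 shows that $O(K)$ generalized moments of the control, some of them taken at random times, suffice to compare reachable sets to accuracy about $K^{-5/4}$. The proof combines a Goh-type transformation[13] with convex duality and with random sampling of the kind used to approximate zonoids.[14] Section 4 applies the merge-and-reduce principle[15] to obtain a deterministic set propagator (Theorem 1) and, for polytopic input sets in fixed dimension, a global algorithm (Theorem 2). Section 5 proves matching lower bounds for time-varying polytopes, the one on run time being conditional on ETH (Theorem 3). It uses Hadamard matrices, as in discrepancy theory,[16] and tensor-product codes that can be decoded in one pass, an idea found in Gupta, Guruswami, and Singhal.[17] Two auxiliary lemmas are proved in Appendix A.

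## 2 | PROBLEM FORMULATION AND PRELIMINARIES

We study the uncertain system

$$\dot x(t)=\sum_{i=1}^p u_i(t)f_i(x(t))+Bw(t),\qquad x(0)=x_0\in\mathbb R^n,\qquad t\in[0,1].\tag{1}$$

The sets $\mathcal U$ and $\mathcal W$ of admissible controls and disturbances consist of the measurable functions with $u(t)\in U(t)\subseteq\mathbb R^p$ and $w(t)\in W(t)\subseteq\mathbb R^q$. As in Houska et al,[3] both input sets may depend on time. A drift is included by fixing one component of $u$, and a time-varying matrix $B(t)$ can be absorbed into $W(t)$ by taking $q=n$. Nonlinear dependence on $u$ is addressed in Corollary 1.

Let $X(t,u)$ be the set of states reached at time $t$ as $w$ ranges over $\mathcal W$. The robust optimal control problem is

$$\inf_{u\in\mathcal U}\ \max_{x\in X(1,u)}m(x)\qquad\text{s.t.}\qquad \max_{x\in X(t,u)}g(x)\le0\quad\forall t\in[0,1].\tag{2}$$

Several state constraints are represented by their maximum $g$. We write $\mathcal V(\varepsilon)$ for the optimal value when the right-hand side $0$ is replaced by $-\varepsilon$, with $\mathcal V(\varepsilon)=\infty$ in case of infeasibility. The following assumptions hold throughout.

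**Assumption 1.** The maps $U$ and $W$ are measurable, with nonempty compact values. Each $U(t)$ lies in the unit ball of the 1-norm. Each $W(t)$ is convex and lies in the Euclidean unit ball.

**Assumption 2.** The $f_i$ are twice continuously differentiable. The Euclidean (operator) norms of $B$, $f_i$, $Df_i$, and $D^2f_i$ are bounded by $L\ge1$, and $m$ and $g$ are $L$-Lipschitz.

Only the values of the data on a ball containing all trajectories matter. Polynomial data with bounded trajectories are thus covered after a cutoff.

We denote by $d_H$ the Hausdorff distance, by $\sigma_t(z)=\max_{w\in W(t)}z^\top w$ the support function of $W(t)$, and by $\mathcal U_1\supseteq\mathcal U$ the set of all measurable controls with $|u(t)|_1\le1$. The function $\sigma_t$ is 1-Lipschitz. In Sections 3 and 4, the letters $C,C_0,C_1$ stand for constants that are bounded by polynomials in $p$ and $q$ with coefficients depending only on $L$. They do not depend on $n$, $U$, or $W$.

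### 2.1 Set propagators

**Definition 1.** A *set propagator with $N$ bits* consists of a grid $0=t_0<\dots<t_k=1$, an initial word $s_0\in\{0,1\}^N$, rules that determine $s_{j+1}\in\{0,1\}^N$ from $j$, $s_j$, and $u|_{[t_j,t_{j+1}]}$, and sets $\overline X_j(s_j)\subseteq\mathbb R^n$. It has *conservatism* $\varepsilon$ if

$$X(t,u)\subseteq\overline X_j(s_j)\qquad\text{and}\qquad d_H\big(X(t,u),\overline X_j(s_j)\big)\le\varepsilon$$

for all $u\in\mathcal U$ and all $t$, where $t_j$ is the last grid point not exceeding $t$.

The word may hold a shape matrix, zonotope generators, or Taylor coefficients in finite precision. Only information that depends on the control is counted, and no restriction is placed on the rules. The next example shows that a power of $1/\varepsilon$ is needed even in very simple cases.

**Example 1.** Let $\dot\zeta=u\in[0,1]$, $\dot\omega=w\in[-1,1]$, and $\dot\chi=-u\omega$, starting from the origin. For every $\theta\in[0,1/2]$,

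$$\max_w\ \big[\chi(1)+(\zeta(1)-\theta)\omega(1)\big]=\int_0^1|\zeta(t)-\theta|\,dt.$$

Divide the horizon into $K$ equal cells, and let $u$ be $1$ on one half of each cell and $0$ on the other half. All these $2^K$ controls give $\zeta(1)=1/2$. If two of them differ on the $k$th cell, the difference of the two right-hand sides has slope $\pm1/K$ for $(k-1)/(2K)<\theta<k/(2K)$. Their terminal sets are therefore at distance at least $1/(8K^2)$. Consequently, a set propagator needs at least a constant times $\varepsilon^{-1/2}$ bits.

### 2.2 Model of computation

In statements on run time, $n,p,q,f_i,B,x_0,m,g$ are fixed, and the data can be evaluated to accuracy $\delta$ in time polynomial in $1/\delta$. The input consists of $\varepsilon$ and of *piecewise constant polytopes* $U$ and $W$, given by rational switching times and vertex lists of total length $s$.

The exponential time hypothesis, in its equivalent sparse form,[18] states that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

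## 3 | SAMPLED MOMENT EXPANSION WITH RIGOROUS ERROR ESTIMATE

Fix an integer $K\ge2$ and set $h=1/K$. For $u\in\mathcal U_1$, define the generalized moments

$$v(t)=\int_0^tu(\tau)\,d\tau,\qquad S_{ij}(t)=\int_0^tu_i(\tau)v_j(\tau)\,d\tau.$$

The *record* of $u$ is the list of the values of $v$ and $S$ at $h,2h,\dots,1$, rounded down to multiples of $h^2$. There are at most $\exp(CK\log K)$ records. Fix one of them and a control $\bar u$ that has it. For every $u$ with this record, $r_u=v-\bar v$ satisfies $|r_u|\le Ch$.

The record alone does not capture the reachable set to second order, because the disturbance can correlate with the oscillation $r_u$. The following family of functions measures this effect. A *test* is a pair of absolutely continuous functions $c:[0,1]\to\mathbb R^{q\times p}$ and $\psi:[0,1]\to\mathbb R^q$ with

$$\|c\|_\infty,\ \|\dot c\|_\infty,\ |\psi(1)|\le C_0,\qquad\|\dot\psi+c\bar u\|_{L^2}\le C_0\sqrt h.\tag{3}$$

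With each test we associate the function

$$F_u(t)=\sigma_t\big(\psi(t)-c(t)r_u(t)\big)-\sigma_t\big(\psi(t)\big).$$

**Lemma 1.** *The constant $C_0$ can be chosen such that any controls $u,u'$ with the given record satisfy*

$$d_H\big(X(1,u),X(1,u')\big)\le Ch^2+\sup_{\text{tests}}\left|\int_0^1(F_u-F_{u'})\,dt\right|.$$

*Proof.* Fix $w\in\mathcal W$, and let $x$ be the trajectory of $(u,w)$. We look for $w'\in\mathcal W$ such that the trajectory $x'$ of $(u',w')$ ends near $x(1)$. Set

$$V=v'-v,\qquad Z(t)=\int_0^t(w'-w)\,d\tau,\qquad y=x'-x-\sum_iV_if_i(x).$$

Then $|V|\le Ch$, $|V(1)|\le Ch^2$, and

$$\dot y=\sum_iu_i'\big(f_i(x')-f_i(x)\big)+B\dot Z-\sum_iV_iDf_i(x)\dot x.$$

Integration and Gronwall's inequality give $\|x'-x\|_{L^2}\le C(h+\|Z\|_{L^2})$. From now on, $f_i$ and $Df_i$ are evaluated along $x$. With $A=\sum_iu_i'Df_i$, Taylor's theorem yields

$$\dot y=Ay+\sum_{i,j}\dot a_{ij}\,Df_i\,f_j+Bw'-\Big(B+\sum_iV_iDf_iB\Big)w+\varrho,\tag{4}$$

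where $|\varrho|\le L|x'-x|^2$ and

$$a_{ij}(t)=\int_0^t(u_i'V_j-V_iu_j)\,d\tau=S'_{ij}(t)-S_{ij}(t)-V_i(t)v_j(t).$$

Since the records agree, $|a_{ij}|\le Ch^2$ at the grid points. Since $|\dot a_{ij}|\le Ch$, such a bound holds everywhere.

Let $G$ solve $\dot G=-GA$ with $G(1)=I$. We apply variation of constants to (4). The functions $G\,Df_i\,f_j$ are bounded and Lipschitz in time, so an integration by parts shows that the terms containing $\dot a_{ij}$ contribute at most $Ch^2$. Hence

$$|x'(1)-x(1)|\le|\Gamma(w')|+C_1\|Z\|_{L^2}^2+Ch^2,\tag{5}$$

where

$$\Gamma(w')=\int_0^1G\Big[Bw'-\Big(B+\sum_iV_iDf_iB\Big)w\Big]dt.$$

Notice that $G$ does not depend on $w'$. The sum of the first two terms on the right of (5) is the supremum, over $|\lambda|\le1$ and $\nu\in L^2$, of

$$\Omega(w';\lambda,\nu)=-\lambda^\top\Gamma(w')-\int_0^1\nu^\top Z\,dt-\frac{\|\nu\|_{L^2}^2}{4C_1}.$$

This function is affine and weakly continuous in $w'$ on the weakly compact convex set $\mathcal W\subset L^2$. It is concave and continuous in $(\lambda,\nu)$. By Sion's minimax theorem,[19] it suffices to bound $\min_{w'}\Omega$ for each fixed $(\lambda,\nu)$.

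Let $c$ be the matrix with columns $(G\,Df_i\,B)^\top\lambda$, and put $z(t)=(G(t)B)^\top\lambda+\int_t^1\nu\,d\tau$. Then $\|c\|_\infty+\|\dot c\|_\infty\le C$ and $\dot z=-cu'-\nu$. Moreover,

$$\Omega=\int_0^1\big[(z+cV)^\top w-z^\top w'\big]dt-\frac{\|\nu\|_{L^2}^2}{4C_1}.$$

Choosing $w'(t)$ as a measurable maximizer of $z(t)^\top w'$ over $W(t)$ gives

$$\min_{w'}\Omega\le\int_0^1\big[\sigma_t(z+cV)-\sigma_t(z)\big]dt-\frac{\|\nu\|_{L^2}^2}{4C_1}.\tag{6}$$

The integral is at most $Ch$, so the right-hand side is nonpositive unless $\|\nu\|_{L^2}\le C\sqrt h$. In the latter case, let $\psi=z+cr_{u'}$. Then

$$\dot\psi+c\bar u=\dot c\,r_{u'}-\nu,$$

and $(c,\psi)$ is a test if $C_0$ is large enough. Since $z=\psi-cr_{u'}$ and $z+cV=\psi-cr_u$, the integral in (6) equals $\int_0^1(F_u-F_{u'})\,dt$. This proves the asserted bound for the distance from $x(1)$ to $X(1,u')$. Exchanging $u$ and $u'$ completes the proof. ∎

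All the integrals in Lemma 1 can be estimated from the same $K$ samples.

**Lemma 2.** *Let $u$ have the given record, and let $t_1,\dots,t_K$ be independent and uniformly distributed on $[0,1]$. Then*

$$\mathbb E\sup_{\text{tests}}\left|\int_0^1F_u\,dt-\frac1K\sum_{k=1}^KF_u(t_k)\right|\le CK^{-5/4}\sqrt{\log K}.$$

*Proof.* We use symmetrization and Dudley's entropy bound (see Lemma 2.3.1 and Corollary 2.2.8 in van der Vaart and Wellner[20]). For a class of measurable functions that contains $0$ and has covering numbers $\mathcal N(\delta)$ in the supremum norm, they bound the expectation by an absolute constant times

$$K^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta.$$

We have $|F_u|\le Ch$. Replacing $(c,\psi)$ by $(\tilde c,\tilde\psi)$ changes $F_u$ by at most $2\|\psi-\tilde\psi\|_\infty+Ch\|c-\tilde c\|_\infty$. Write $\psi=\psi_1+\psi_2$ with $\psi_1(t)=\int_t^1c\bar u\,d\tau$, and let $0<\delta\le h$. We describe a test in three steps.

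1. Rounded values on a grid of mesh about $\delta/h$ determine $c$ to within $C\delta/h$. This takes $C(h/\delta)\log(1/\delta)$ bits.

2. On a grid of mesh about $\sqrt\delta$, store $c$ to accuracy $\sqrt\delta$ and $\psi_1$ to accuracy $\delta$. As $\bar u$ is fixed, this determines $\dot\psi_1=-c\bar u$ to within $C\sqrt\delta$, and thus $\psi_1$ to within $C\delta$. It takes $C\delta^{-1/2}\log(1/\delta)$ bits.

3. By (3), $\psi_2$ is bounded, has total variation at most $C_0\sqrt h$, and changes by at most $C_0\delta$ on intervals of length $\delta^2$. On a grid of mesh about $\delta^2$, store the first node, and then each node at which $\psi_2$ has moved by more than $\delta$ since the last stored node. Together with the rounded values at these nodes, this determines $\psi_2$ to within $C\delta$. It takes $C(\sqrt h/\delta)\log(1/\delta)$ bits.

Since $\delta\le h$, the third count dominates, and $\log\mathcal N(C\delta)\le C(\sqrt h/\delta)\log(1/\delta)$. The entropy integral is thus at most

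$$C\int_0^hh^{1/4}\delta^{-1/2}\sqrt{\log(1/\delta)}\,d\delta\le Ch^{3/4}\sqrt{\log K},$$

which gives the result. ∎

**Proposition 1.** *Fix $p$, $q$, $L$, and $W$. Every family of more than $\exp(CK\log K)$ controls in $\mathcal U_1$ contains two members $u,u'$ such that*

$$d_H\big(X(1,u),X(1,u')\big)\le CK^{-5/4}\sqrt{\log K}\tag{7}$$

*simultaneously for all systems (1) satisfying Assumption 2, in all dimensions $n$.*

*Proof.* We may assume that the family is finite. Pass to a largest subfamily with a common record. Call a sample *good* for $u$ if the supremum in Lemma 2 is at most twice the bound given there. For each $u$, this happens with probability at least $1/2$. Therefore some sample is good for at least half of the subfamily.

The values $v(t_1),\dots,v(t_K)$, rounded down to multiples of $h^2$, can be chosen in at most $\exp(CK\log K)$ ways. If the constant in the statement is large enough, two controls $u,u'$ for which the sample is good share these rounded values. For every test, we then have $|F_u(t_k)-F_{u'}(t_k)|\le Ch^2$ for all $k$, and (7) follows from Lemma 1. The choice of the pair did not involve $n$, $f_i$, $B$, or $x_0$. ∎

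## 4 | ROBUST OPTIMAL CONTROL VIA COMPRESSED SET PROPAGATION

Proposition 1 limits the number of essentially different reachable sets. To turn this count into a propagator, we compress the control on dyadic intervals, so that each part of its history is compressed only logarithmically often.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1/2]$, there is a set propagator with conservatism $\varepsilon$ and at most*

$$C\,\varepsilon^{-4/5}\log^4(1/\varepsilon)$$

*bits. It is valid for all $u\in\mathcal U_1$, and its updates use only the rounded mean of $u$ on each grid cell.*

*Proof.* Let $\gamma=2^{-D}$ be the smallest power of two that is not below the right-hand side of (7), where $K$ is so large that $\gamma\le1/2$. Then $D\le C\log K$.

For an interval $I=[a,b]$, let $R_I(x,u)$ be the set reached at time $b$ from the state $x$ at time $a$. Define the pseudometric

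$$d_I(u,u')=\sup_{|x-x_0|\le2La}d_H\big(R_I(x,u),R_I(x,u')\big).$$

The speed of (1) is at most $2L$, and $R_I(\cdot,u)$ is $e^{L|I|}$-Lipschitz. For consecutive intervals $I$ and $I'$, it follows that

$$d_{I\cup I'}\le e^{L|I'|}d_I+d_{I'}.\tag{8}$$

The rescaled trajectory $z(t)=\big(x(a+|I|t)-x(a)\big)/|I|$ solves a system of the form (1) with vector fields $f_i(x(a)+|I|z)$. These satisfy Assumption 2, and the rescaled disturbance set does not depend on $x(a)$. By Proposition 1, a family of controls with mutual distances $d_I>\gamma|I|$ has at most $\exp(CK\log K)$ members.

We now construct a library $\mathcal L_I$ of controls for each dyadic interval $I$ of length at least $\gamma$. If $|I|=\gamma$, the library consists of the constant controls in a rational $\gamma$-net of the unit 1-ball, of size at most $(C/\gamma)^p$. We call these *letters*. If the mean of $u$ on $I$ is within $\gamma$ of a letter $\hat u$ in the 1-norm, a first-order expansion gives $d_I(u,\hat u)\le C\gamma|I|$.

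For a longer interval $I$, scan all concatenations of library members of its two halves. For each one, evaluate its distances to those already kept, with error at most $\gamma|I|/2$. Keep it if all the computed distances exceed $2\gamma|I|$. Otherwise, assign it to a kept member at computed distance at most $2\gamma|I|$. The kept members form $\mathcal L_I$. Their mutual distances exceed $\gamma|I|$, so

$$\log|\mathcal L_I|\le CK\log K.$$

Each concatenation is within $3\gamma|I|$ of its representative.

Starting from letters within $\gamma$ of the cell means of $u$, these assignments recursively produce a representative $\hat u_I\in\mathcal L_I$ for every $I$. Let $E_I=d_I(u,\hat u_I)/|I|$. If $I_0,I_1$ are the halves of $I$, then (8) gives

$$E_I\le e^{L|I|/2}\max(E_{I_0},E_{I_1})+3\gamma.$$

The product of the exponential factors over all levels is at most $e^L$, so $E_I\le CD\gamma$.

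At time $t_j=j\gamma$, the interval $[0,t_j]$ is a union of at most $D$ maximal dyadic intervals. The propagator stores the library indices of their representatives. An update appends a letter and merges sibling intervals, as in a binary counter. Let $\hat u^j$ be the concatenation of the stored representatives. By (8) and the bound on the speed,

$$d_H\big(X(t,u),X(t_j,\hat u^j)\big)\le\varepsilon_K:=CK^{-5/4}\log^{3/2}K\qquad\text{for }t_j\le t\le\min(t_j+\gamma,1).\tag{9}$$

Thus the $\varepsilon_K$-neighborhood of $X(t_j,\hat u^j)$ is an enclosure with conservatism $2\varepsilon_K$. The propagator stores at most $CK\log^2K$ bits. Taking $K=\lceil C\varepsilon^{-4/5}\log^{6/5}(1/\varepsilon)\rceil$ with a sufficiently large constant proves the theorem. ∎

Because the constant is polynomial in $p$, the exponent is unchanged for smooth nonlinear dependence on the control.

**Corollary 1.** *Consider $\dot x=a(x,u)+Bw$, where $u$ takes values in a fixed compact set and $W$ satisfies Assumption 1. Suppose that every derivative $\partial_x^j\partial_u^ka$ with $j\le2$ is continuous and bounded for $x\in\mathbb R^n$ and $u$ in a fixed neighborhood of this set. Then, for every $\alpha>4/5$, there are set propagators with conservatism $\varepsilon$ and $O(\varepsilon^{-\alpha})$ bits.*

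*Proof.* After a smooth cutoff and periodic extension in $u$, we have a Fourier series $a(x,u)=\sum_{i\ge1}\phi_i(u)a_i(x)$ with $|\phi_i|\le1$. When the terms are ordered by frequency, the $C^2$-norms of the $a_i$ decay faster than every power of $i$. Introduce the controls $\phi_i(u)/(2i^2)$, whose 1-norm is below $1$, and the vector fields $2i^2a_i$, which are uniformly bounded in $C^2$.

For fixed $\eta>0$, truncation after $p=\lceil\varepsilon^{-\eta}\rceil$ terms changes all trajectories by $o(\varepsilon)$. Apply Theorem 1 to the truncated system with accuracy $\varepsilon/2$, and enlarge the enclosures by the truncation error. This takes $p^{O(1)}\varepsilon^{-4/5}\log^4(1/\varepsilon)$ bits, and $\eta$ is arbitrary. ∎

The words of the propagator can also serve as the states of a dynamic program.

**Theorem 2.** *Let Assumptions 1 and 2 hold in the setting of Section 2.2. For $\varepsilon\in(0,1/2]$, there is a deterministic algorithm with run time*

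$$(s/\varepsilon)^{O(1)}\exp\big(C\varepsilon^{-4/5}\log^4(1/\varepsilon)\big)$$

*that either certifies $\mathcal V(\varepsilon)=\infty$ or returns a feasible control $u$ for problem (2) and a number $\hat m$ with*

$$\max_{x\in X(1,u)}m(x)\le\hat m\le\mathcal V(\varepsilon)+\varepsilon.$$

*Proof.* Choose $K$ as above, but such that $3L\varepsilon_K\le\varepsilon$. For a piecewise constant control, reachable sets can be computed to accuracy $\delta$ in time polynomial in $s$, $1/\delta$, and the number of pieces. Indeed, on a step of length $\tau$ on which $u$ and $W$ are constant, the Euler set $x+\tau\big(\sum_iu_if_i(x)+BW\big)$ is within $C\tau^2$ of the exact set. It can be rounded to a polynomially fine spatial grid, because $n$ is fixed. The supremum defining $d_I$ can be taken over such a grid too. All libraries and assignments can therefore be computed in the stated time.

Call a letter *allowed* on a cell if it is within $\gamma$ of the mean of an admissible control on that cell. A linear program decides this and supplies such a control. Form the directed graph whose nodes are the pairs $(j,s_j)$ and whose edges are the updates with allowed letters. At each node, compute a number $\hat g$ with

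$$L\varepsilon_K\le\hat g-\max_{x\in X(t_j,\hat u^j)}g(x)\le2L\varepsilon_K,$$

and compute $\hat m$ in the same way at the final nodes. By (9), these numbers are upper bounds on the true worst-case values, with excess at most $\varepsilon$. This holds for every control whose cell means are within $\gamma$ of the letters on a path to the node.

Delete the nodes with $\hat g>0$. Every control that is feasible for the tightened problem defines a surviving path from the initial node to a final node. Hence $\mathcal V(\varepsilon)=\infty$ if no such path exists. Otherwise, select one with the least $\hat m$ and concatenate the admissible controls supplied for its letters. The result has the stated properties. ∎

**Remark 1.** The regularity condition of Houska et al[3] requires $\mathcal V(\varepsilon)\le\mathcal V(0)+O(\varepsilon)<\infty$ for small $\varepsilon$. Under this condition, the returned control is robustly feasible and globally $O(\varepsilon)$-suboptimal. Without state constraints, no such condition is needed.

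## 5 | MATCHING LOWER BOUNDS

**Theorem 3.** *For every $\alpha\in(0,4/5)$, there are a system (1) with polynomial vector fields of degree at most two and a quadratic cost $m$, satisfying Assumption 2 after a cutoff, with the following properties.*

*(a) For every sufficiently small $\varepsilon$, there are piecewise constant polytopes $U,W$ satisfying Assumption 1 and at least $2^{\varepsilon^{-\alpha}}$ admissible controls whose sets $\operatorname{conv}X(1,u)$ have mutual Hausdorff distances greater than $2\varepsilon$. In particular, every set propagator with conservatism $\varepsilon$ has at least $\varepsilon^{-\alpha}$ bits.*

*(b) Unless ETH fails, no algorithm in the setting of Section 2.2 computes the optimal value of (2) to within $\varepsilon$ in time $s^{O(1)}\exp(O(\varepsilon^{-\alpha}))$. This holds even without state constraints.*

In the proof, the control writes an encoded truth assignment, and the disturbance gains if it exhibits a falsified clause. We first define this as a finite game and then realize it by a dynamic system. Roughly $M^4$ truth values will be readable at accuracy $M^{-5}$, where $M$ is a size parameter.

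### 5.1 A finite game

Fix a power of two $b\ge32$ and put $\eta=3/\log_2b$. For $D\ge1$, let

$$M=b^D,\qquad\rho=M^{1-\eta}=(b/8)^D,\qquad\Lambda=2\log_2M,\qquad\kappa=\rho^2/M^2.$$

**Lemma 3.** *There are maps $\operatorname{Enc}:\{\pm1\}^\rho\to\{\pm1\}^M$ and $\operatorname{Dec}_1,\dots,\operatorname{Dec}_\rho:\{\pm1\}^M\to\{\pm1\}$ such that $\operatorname{Dec}_i(y)=\xi_i$ whenever $y$ differs from $\operatorname{Enc}(\xi)$, or from $-\operatorname{Enc}(\xi)$, in fewer than $\rho$ positions. For fixed $b$, they are computable in time polynomial in $M$. Each decoder reads $y$ once from left to right and stores at most $bD$ bits besides its position.*

The disturbance will run these decoders, and a quadratic penalty will keep it from misreporting their steps. Consider a directed graph with $M$ consecutive layers of edges. A *path* consists of one edge $e_i$ from each layer, such that the head $e_i^+$ equals the tail $e_{i+1}^-$. Label all edges and vertices by unit vectors $\langle\cdot\rangle\in\mathbb R^d$ at mutual distances at least $\delta$. Given a probability distribution on each layer, let $\bar e_i$, $\bar e_i^+$, and $\bar e_i^-$ be the mean labels of the edge, its head, and its tail. Define

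$$P=\frac2{\delta^2}\left[\sum_{i=1}^M\big(1-|\bar e_i|^2\big)+\sum_{i=1}^{M-1}\big(4-|\bar e_i^++\bar e_{i+1}^-|^2\big)\right].\tag{10}$$

**Lemma 4.** *Let $e_i$ be a most likely edge in layer $i$, with probability $1-\theta_i$. Then $P\ge\sum_i\theta_i$. If $P<1$, the edges $e_i$ form a path. If the distributions are concentrated on a path, then $P=0$.*

The game has $M$ *blocks*, indexed by $a$. Each block contains $M$ *windows*, indexed overall by $j=1,\dots,M^2$. Each window contains $M^2$ *slots*, indexed by $k$. The first player chooses a real number $z_{jk}$ for every slot. With the Sylvester-Hadamard matrix $H$ of order $M^2$, these numbers define a table

$$T_{jl}=\frac1M\sum_kH_{lk}z_{jk},\qquad l=1,\dots,M^2.$$

Writing $\operatorname{av}$ for the arithmetic mean, orthogonality gives $\operatorname{av}_lT_{jl}^2=\operatorname{av}_kz_{jk}^2$.

We are given a formula with at most $M^5$ clauses of three literals each, with repetitions allowed. Its variables have distinct addresses $(l,i,i')$, where $l$ is a column of the table and $1\le i,i'\le\rho$. To read such a variable from a table of signs, apply $\operatorname{Dec}_{i'}$ to the $M$ entries of column $l$ in each block. This gives $M$ *block symbols*, to which $\operatorname{Dec}_i$ is applied. We describe this procedure by two kinds of graphs. In both, the edges of the first layer start from the initial memory states.

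- The *outer graph* has one layer per block. A vertex stores a clause, a flag $\beta\in\{0,1\}$, and the memory states of the decoders $\operatorname{Dec}_i$ of the three variables in the clause. An edge preserves the clause and the flag and feeds one *claimed* block symbol to each decoder. In the last layer, edges with $\beta=1$ are retained only if the three outputs falsify the clause.

- The *inner graph* of block $a$ has one layer per window of the block. A vertex stores an outer edge $E$ of layer $a$ and the memory states of the corresponding three decoders $\operatorname{Dec}_{i'}$. An edge preserves $E$ and feeds signs $y_1,y_2,y_3$ to the decoders. It also carries an arbitrary *probe* $(l_0,y_0)$, where $l_0$ is a column and $y_0\in\{-1,0,1\}$. In the last layer, edges are retained only if the outputs equal the symbols claimed by $E$.

These graphs have $M^{O(1)}$ edges and vertices, with an exponent depending only on $b$. Apply the map $x\mapsto(2x,1-|x|^2)/(1+|x|^2)$ to the grid of mesh $M^{-\eta}=8^{-D}$ in $[0,1]^{d-1}$. This produces more than $M^{\eta(d-1)}$ rational unit vectors at mutual distances at least

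$$\delta=M^{-\eta}/d.$$

Hence a dimension $d$ depending only on $b$ provides enough labels.

For an inner edge $e$, let $l_1,l_2,l_3$ be the columns addressed by its clause. Its reward in slot $(j,k)$ is $Q_{jk}(e)=Q_k^1(e)z_{jk}+Q^0(e)$, where

$$Q_k^1(e)=M\Big(\sum_{\iota=1}^3y_\iota H_{l_\iota k}+6\Lambda y_0H_{l_0k}\Big),\qquad Q^0(e)=\kappa\beta-3-6\Lambda|y_0|.$$

The mean reward over the window is

$$Q_j(e):=\operatorname{av}_kQ_{jk}(e)=\kappa\beta+\sum_{\iota=1}^3(y_\iota T_{jl_\iota}-1)+6\Lambda(y_0T_{jl_0}-|y_0|).\tag{11}$$

The second player responds with a family $\pi$ of probability distributions $\pi_{jk}$ on the inner edges of window $j$. Put $\pi_j=\operatorname{av}_k\pi_{jk}$. Let $\pi^a$ be the distribution of the stored outer edge under the average of the $\pi_j$ in block $a$. Let $P_a$ be the penalty (10) for the distributions $\pi_j$ in block $a$, and let $P_0$ be the penalty for $\pi^1,\dots,\pi^M$.

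Finally, we need a term that discourages the first player from leaving the table blank. Let $\mathcal G$ be the set of multiples of $1/M$ in $[-\Lambda,\Lambda]$, and set

$$R(z)=\max_{y\in\mathcal G}(2yz-y^2)=z^2-\operatorname{dist}(z,\mathcal G)^2,\qquad\Psi(z)=3\sum_j\operatorname{av}_k\big(1-R(z_{jk})\big).$$

The function $R$ is $2\Lambda$-Lipschitz. The first player minimizes, and the second maximizes,

$$\Phi(z,\pi)=\sum_j\operatorname{av}_k\mathbb E_{\pi_{jk}}Q_{jk}-20\Lambda^2M\sum_{a=1}^MP_a-2M^2P_0+\Psi(z).\tag{12}$$

### 5.2 The value of the game

**Lemma 5.** *(i) Suppose that all columns are addressed equally often by the clauses, and that every assignment falsifies at least a fraction $\gamma_0$ of the clauses. Then $\max_\pi\Phi(z,\pi)\ge\gamma_0\rho^2$ for every $z$.*

*(ii) For any formula and any assignment, there is an array $z$ with $|z_{jk}|\le\Lambda$ and the following properties. For every $\pi$, we have $\Phi(z,\pi)\le1+\rho^2$. Moreover, $\Phi(z,\pi)\le1$ unless $\pi^1$ gives probability greater than $1/2$ to an edge whose clause is falsified. For each falsified clause, there is a response with $\Phi(z,\pi)\ge\rho^2$ for which $\pi^1$ is concentrated on an edge with this clause and flag $1$.*

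*Proof.* (i) Read an assignment from the signs of $T$, with $\operatorname{sign}0=1$, and put $\mu_j=\max(1,\max_l|T_{jl}|)$. For each clause, define the *truthful response* as follows. It follows the paths that feed the actual signs to the decoders. It sets $\beta=1$ exactly when the clause is falsified. In each window, it chooses the probe that makes the last term of (11) equal to $6\Lambda(\mu_j-1)$. All penalties vanish for this response, so its payoff, averaged over the clauses, is at least

$$\gamma_0\rho^2+3\sum_j\Big[\operatorname{av}_l|T_{jl}|+2\Lambda(\mu_j-1)-\operatorname{av}_kR(z_{jk})\Big].$$

Orthogonality gives $\operatorname{av}_k|z_{jk}|\le\mu_j$. The Lipschitz bound and the inequality $R(z)\le z^2$ then yield

$$\operatorname{av}_kR(z_{jk})\le\operatorname{av}_kR(z_{jk}/\mu_j)+2\Lambda(\mu_j-1)\le\operatorname{av}_l(T_{jl}/\mu_j)^2+2\Lambda(\mu_j-1).$$

Since $(T_{jl}/\mu_j)^2\le|T_{jl}|$, each bracket is nonnegative.

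(ii) For each column, arrange the truth values in a $\rho\times\rho$ array of signs, filling unused addresses arbitrarily. Encode along the index $i$ to obtain the *correct* block symbols. Then encode along $i'$ to obtain the $M^2$ entries of the column. Multiply each column by an independent random sign, which does not affect decoding by Lemma 3.

For this table, $z_{jk}=M^{-1}\sum_lH_{lk}T_{jl}$. By Hoeffding's inequality, $|z_{jk}|>\Lambda$ has probability at most $2\exp(-\Lambda^2/2)<M^{-4}$. We can therefore fix the signs so that all $|z_{jk}|\le\Lambda$. As $\operatorname{av}_kz_{jk}^2=1$, we have $0\le\Psi(z)\le1$. The truthful response for a falsified clause has payoff $\rho^2+\Psi(z)$, which proves the last assertion.

Now let $\pi$ be arbitrary. Let $e_j$ be a most likely edge under $\pi_j$, with probability $1-\theta_j$, and let $E_a$ be a most likely edge under $\pi^a$. Since $|Q_{jk}|\le8\Lambda^2M$,

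$$\operatorname{av}_k\mathbb E_{\pi_{jk}}Q_{jk}\le Q_j(e_j)+16\Lambda^2M\theta_j.$$

Let $\Phi_a$ be the contribution of block $a$ to the first two sums in (12). By Lemma 4,

$$\Phi_a\le\sum_{j\in\text{block }a}Q_j(e_j)-4MP_a.$$

By (11), $Q_j(e_j)$ is at most $\kappa\beta(e_j)$ minus twice the number of signs fed by $e_j$ that disagree with the table.

If $P_a\ge1/2$, it follows that $\Phi_a\le M-2M\le-\rho$. Otherwise, the edges $e_j$ of the block form a path and $\sum_j\theta_j<1/2$. Their common outer edge has probability greater than $1/2$ under $\pi^a$, so it is $E_a$. If $E_a$ claims an incorrect block symbol, Lemma 3 shows that at least $\rho$ of the fed signs disagree with the table. In all cases,

$$\Phi_a\le\kappa M\beta(E_a)-\rho\,\mathbf 1\{E_a\text{ claims an incorrect symbol}\}.\tag{13}$$

In particular, $\sum_a\Phi_a\le\rho^2$ and $\Phi\le1+\rho^2$.

If $P_0\ge1/2$, then $\Phi\le\rho^2-M^2+1\le1$. Otherwise, the edges $E_a$ form a path, with a common clause and flag, and $E_1$ has probability greater than $1/2$. Suppose that the assignment satisfies this clause. If the flag is $0$, then (13) gives $\sum_a\Phi_a\le0$. If the flag is $1$, the outputs of the outer decoders falsify the clause, so one of them is wrong. By Lemma 3, at least $\rho$ blocks then claim an incorrect symbol, and (13) again gives $\sum_a\Phi_a\le0$. Hence $\Phi\le1$. ∎

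### 5.3 Realization by a quadratic system

The system has scalar states $\zeta,\omega,\chi$ and seven *registers* $x^1,\dots,x^7\in\mathbb R^d$, all initially zero:

$$\dot\zeta=u_1,\qquad\dot\omega=w_1,\qquad\dot x^i=w^i,\qquad\dot\chi=u_2\zeta-u_1\omega+u_3+w_2+\sum_{i=1}^6u_{3+i}|x^i|^2.\tag{14}$$

The cost $m=\chi+\zeta\omega$ evolves according to

$$\frac{dm}{dt}=(w_1\zeta+w_2)+(u_2\zeta+u_3)+\sum_{i=1}^6u_{3+i}|x^i|^2.\tag{15}$$

The system depends only on $b$. All input components will lie in $[-1,1]$, so a fixed rescaling of the inputs gives Assumption 1. The triangular form of (14) keeps the trajectories bounded, so a cutoff gives Assumption 2. Set

$$\tau_0=\frac1{20M^4},\qquad\tau_1=M^2\tau_0,\qquad\tau_2=M\tau_1,\qquad\lambda=\frac{\delta^2}{10^6\Lambda^2M^7}.$$

**Lemma 6.** *In time polynomial in $M$, one can construct piecewise constant polytopes $U,W$ in the unit cubes and a rational number $\Phi_*$ with the following properties. Every admissible control determines an array $z$, every admissible disturbance represents a response $\pi$, and*

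$$m(x(1))=\lambda\big(\Phi(z,\pi)+\Phi_*\big)+\Delta_1(u)-\Delta_2(w),\qquad x^7(1)=\tau_2\,\mathbb E_{\pi^1}\langle E^-\rangle,\tag{16}$$

*where $\Delta_1,\Delta_2\ge0$. Every $z$ with $|z_{jk}|\le\Lambda$ comes from a control with $\Delta_1=0$ and $\zeta(1)=0$. Every $\pi$ is represented by a disturbance with $\Delta_2=0$.*

*Proof.* We arrange the blocks, windows, and slots consecutively in time. In each phase below, inputs that are not mentioned are constrained to be zero.

*Slots.* Each slot has a *move phase* and a *hold phase*, both of length $\tau_0$. In the move phase, $u_1\in[-1,1]$. In the hold phase, $\zeta$ is constant, and we define $z_{jk}=2\Lambda\zeta/\tau_0$. Every array with $|z_{jk}|\le\Lambda$ can be produced, since it requires only $|\zeta|\le\tau_0/2$.

During the hold phase, $(u_2,u_3)$ ranges over the convex hull of the points

$$\frac{3\lambda}{\tau_1}\Big(-\frac{4\Lambda y}{\tau_0},\ 1+y^2\Big),\qquad y\in\mathcal G.$$

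The second bracket in (15) then integrates to at least $3\lambda M^{-2}(1-R(z_{jk}))$, with equality for the best $y$. Its total contribution is thus $\lambda\Psi(z)+\Delta_1(u)$.

In the same phase, $W(t)$ is the convex hull of one point for each inner edge $e$ of window $j$. This point has the components

$$w_1=\frac{2\Lambda\lambda}{\tau_0\tau_1}Q_k^1(e),\qquad w_2=\frac\lambda{\tau_1}Q^0(e),$$

and its register components are specified below. We say that $w$ *represents* $\pi$ if its mean over each hold phase is the $\pi_{jk}$-average of these points. The first bracket in (15) then integrates to $\lambda M^{-2}\mathbb E_{\pi_{jk}}Q_{jk}$ over the phase.

*Penalties.* Up to an explicit constant, the penalty terms in (12) are a sum of terms $\varpi|\bar y|^2$. Here $\bar y$ is either a mean edge label $\bar e_i$ or a sum $\bar e_i^++\bar e_{i+1}^-$, so that $|\bar y|\le2$. For the inner graphs, $\varpi=40\Lambda^2M/\delta^2$, and we use the time scale $\tau=\tau_1$. For the outer graph, $\varpi=4M^2/\delta^2$ and $\tau=\tau_2$. Each term is realized by a register $x^i$ in four steps.

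1. Immediately before the first layer involved in the term, $w^i\in[-1,1]^d$ is free for a time $6\tau$. Denote the resulting register value by $\tau\xi$.
2. For a time $\tau$, the control component $u_{3+i}$ is fixed at $-\lambda\varpi/\tau^3$.
3. In the hold phases of the one or two layers involved, the component $w^i$ of the point belonging to $e$ is the relevant edge, head, or tail label. For an outer term, it is the label taken from the outer edge stored in $e$. The hold phases of a layer have total length $\tau$, so the register moves to $\tau(\xi+\bar y)$.
4. Immediately after the last layer involved, $u_{3+i}$ is fixed at $\lambda\varpi/(2\tau^3)$ for a time $\tau$.

By (15), these steps contribute

$$\lambda\varpi\Big(-|\xi|^2+\tfrac12|\xi+\bar y|^2\Big)=\lambda\varpi\Big(|\bar y|^2-\tfrac12|\xi-\bar y|^2\Big).$$

We let $\Delta_2(w)$ be the sum of the losses $\lambda\varpi|\xi-\bar y|^2/2$, and $\Phi_*$ accounts for the omitted constant.

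Three registers serve the inner graphs: one for the edge terms, and two used alternately for the terms involving consecutive layers. Three more serve the outer graph. Terms that start at the same layer of a graph carry out steps 1 and 2 simultaneously, and terms that end at the same layer share step 4. The disturbance can achieve $\xi=\bar y$ for all terms, because each register then starts step 1 with norm at most $4\tau$ and has a target of norm at most $2\tau$. The component $w^7$ is the tail label of the stored outer edge during the hold phases of the first block. This establishes (16).

*Lengths and bounds.* A window takes time $10\tau_1$ and a block takes time $18\tau_2$, so the blocks end at time $9/10$. On the remaining interval, let $u_1\in[-1,1]$, which allows $\zeta$ to return to zero. From $|Q_k^1|\le7\Lambda M$, we obtain $|w_1|\le5600\Lambda^2M^7\lambda\le1$. The register controls are bounded by $320000\,\Lambda^2M^7\lambda/\delta^2\le1$. The components $w_2,u_2,u_3$ are bounded by $4800\Lambda^2M^6\lambda\le1$. All data are rational and of polynomial size. ∎

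### 5.4 Proof of Theorem 3

Choose $b$ so large that $\alpha(5+5\eta)<4-2\eta$. The relevant scale is

$$\lambda\rho^2=\frac{M^{-5-4\eta}}{10^6d^2\Lambda^2},\qquad\text{so that}\qquad\frac{\lambda\rho^2}{M^{-5-5\eta}}\to\infty\quad\text{as }M\to\infty.\tag{17}$$

(a) Given $\varepsilon$, take the largest $M=b^D$ with $M^{-5-5\eta}\ge\varepsilon$. Use all $M^2\rho^2=M^{4-2\eta}$ addresses, and take one clause $Y\vee Y\vee Y$ for each variable $Y$. For each assignment, Lemmas 5(ii) and 6 provide a control with $\Delta_1=0$ and $\zeta(1)=0$. For these controls, $m(x(1))=\chi(1)$.

Consider two assignments that differ in a variable $Y$. Let $o$ be the initial outer vertex with the clause of $Y$ and flag $1$. The linear functional

$$\ell(x)=\chi+\frac{4M^2\lambda}{\delta^2\tau_2}\langle o\rangle^\top x^7$$

has norm at most $2$. By (16), its maximum over $X(1,u)$ is, up to an additive constant independent of the assignment,

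$$\lambda\max_\pi\left[\Phi(z,\pi)-\frac{4M^2}{\delta^2}\Big(1-\langle o\rangle^\top\mathbb E_{\pi^1}\langle E^-\rangle\Big)\right].$$

The subtracted term is nonnegative. If $Y$ is false, Lemma 5(ii) shows that the maximum of the bracket is at least $\rho^2$. If $Y$ is true, then either $\Phi\le1$, or $E^-\ne o$ with probability greater than $1/2$. In the second case, the subtracted term is at least $M^2\ge\rho^2$. In both cases the bracket is at most $1$.

The two convex hulls are therefore at distance at least $\lambda(\rho^2-1)/2$, which exceeds $2\varepsilon$ for small $\varepsilon$ by (17). The number of variables is at least $\varepsilon^{-\alpha}$ for small $\varepsilon$, by the choice of $b$. A propagator with conservatism $\varepsilon$ must assign different final words to all these controls.

(b) We use the following form of Dinur's PCP theorem,[21] stated for instance by Aaronson et al.[22] There are constants $d_0$ and $\gamma_0>0$ and a polynomial-time reduction from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N'\le N(\log N)^{O(1)}$ variables. Each new clause has three variables, and each variable occurs exactly $d_0$ times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment falsifies at least a fraction $\gamma_0$ of the new clauses.

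Take the least $M=b^D$ with $M^{4-2\eta}\ge2N'$. We may assume that $N'$ is large, and hence that $N'\ge3M^2$. Add fewer than $M^2$ triples of new variables, each with $d_0$ copies of its disjunction, until the number of variables is divisible by $M^2$. This is possible because $M$ is a power of two. It at most doubles the numbers of variables and clauses. Distribute the variables evenly over the columns, so that all columns are addressed equally often.

By Lemmas 5 and 6, the optimal value of (2) without state constraints is at most $\lambda(1+\Phi_*)$ if the formula is satisfiable. Otherwise, it is at least $\lambda(\gamma_0\rho^2/2+\Phi_*)$. By (17), accuracy $\varepsilon=M^{-5-5\eta}$ separates these cases. An algorithm as in (b) would thus decide satisfiability in time

$$N^{O(1)}\exp\big(O(M^{\alpha(5+5\eta)})\big)=2^{o(N)},$$

contrary to ETH. ∎

**Remark 2.** Suppose that the control in (14) may instead use state feedback. The value of the resulting differential game solves an Isaacs equation. On each interval where $U$ and $W$ are constant, monotone schemes approximate it with an error of the order of the square root of the mesh size.[9] In fixed dimension, this value can thus be computed in time polynomial in $s$ and $1/\varepsilon$. The worst-case cost of a given piecewise constant control can also be computed in polynomial time, as in the proof of Theorem 2. The exponential cost in Theorem 3(b) arises from having to choose one open-loop control for all disturbances.

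## 6 | CONCLUSIONS

For control-affine systems with $C^2$-bounded vector fields and additive uncertainty in time-varying compact convex sets, the best worst-case conservatism of a set propagator with $N$ bits has exponent $-5/4$ in $N$ (Theorems 1 and 3). For piecewise constant polytopes in fixed dimension, the robust problem can be solved globally in time polynomial in the input size times $\exp(\varepsilon^{-4/5+o(1)})$. Under ETH, no smaller exponent is valid in all fixed dimensions (Theorems 2 and 3). The lower bounds apply to every choice of moments, enclosure shapes, and update rules.

The algorithm uses exponentially large libraries and is not proposed as a practical solver. The sharp lower bounds use rapidly varying polytopes and a dimension that grows as the exponent approaches $4/5$. For constant interval input sets, our results place the memory exponent between $1/2$ and $4/5$. Determining it in that case, and treating a disturbance matrix that depends on the state, remain open.

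## REFERENCES

1. Kurzhanski AB, Vályi I. *Ellipsoidal Calculus for Estimation and Control*. Boston: Birkhäuser; 1997.
2. Althoff M, Frehse G, Girard A. Set propagation techniques for reachability analysis. *Annu Rev Control Robot Auton Syst*. 2021;4:369–395.
3. Houska B, Li JC, Chachuat B. Towards rigorous robust optimal control via generalized high-order moment expansion. *Optim Control Appl Meth*. 2018;39:489–502.
4. Houska B, Chachuat B. Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control. *J Optim Theory Appl*. 2014;162:208–248.
5. Houska B, Chachuat B. Global optimization in Hilbert space. *Math Program*. 2019;173:221–249.
6. Veliov VM. On the time-discretization of control systems. *SIAM J Control Optim*. 1997;35:1470–1486.
7. Grüne L, Kloeden PE. Higher order numerical schemes for affinely controlled nonlinear systems. *Numer Math*. 2001;89:669–690.
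8. Ferrucci E, Perrée O, Lyons T. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281; 2026.
9. Souganidis PE. Approximation schemes for viscosity solutions of Hamilton-Jacobi equations. *J Differ Equ*. 1985;59:1–43.
10. Papadimitriou CH, Tsitsiklis JN. The complexity of Markov decision processes. *Math Oper Res*. 1987;12:441–450.
11. Canny J, Reif J. New lower bound techniques for robot motion planning problems. In: *Proc. 28th IEEE Symposium on Foundations of Computer Science*; 1987:49–60.
12. Rintanen J. Complexity of planning with partial observability. In: *Proc. 14th International Conference on Automated Planning and Scheduling*; 2004.
13. Goh BS. Necessary conditions for singular extremals involving multiple control variables. *SIAM J Control*. 1966;4:716–731.
14. Bourgain J, Lindenstrauss J, Milman V. Approximation of zonoids by zonotopes. *Acta Math*. 1989;162:73–141.
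15. Bentley JL, Saxe JB. Decomposable searching problems I: static-to-dynamic transformation. *J Algorithms*. 1980;1:301–358.
16. Spencer J. Six standard deviations suffice. *Trans Amer Math Soc*. 1985;289:679–706.
17. Gupta M, Guruswami V, Singhal M. Tight bounds for stream decodable error-correcting codes. arXiv:2407.06446; 2024.
18. Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? *J Comput Syst Sci*. 2001;63:512–530.
19. Sion M. On general minimax theorems. *Pacific J Math*. 1958;8:171–176.
20. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. New York: Springer; 1996.
21. Dinur I. The PCP theorem by gap amplification. *J ACM*. 2007;54(3):12.
22. Aaronson S, Impagliazzo R, Moshkovitz D. AM with multiple Merlins. In: *Proc. 29th IEEE Conference on Computational Complexity*; 2014:44–55.

## APPENDIX A | CODES AND PATH PENALTIES

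*Proof of Lemma 3.* We first choose $2^{b/8}$ words in $\{\pm1\}^b$ such that these words and their negatives have mutual Hamming distances at least $b/4$. A greedy choice succeeds. Indeed, a Hamming ball of radius $b/4$ has at most $2^{0.82b}$ elements, so each chosen word excludes at most $2^{0.82b+1}$ candidates, and $b/8+0.82b+1<b$.

Assign the chosen words to the messages of length $b/8$. Decode by finding the nearest chosen word or negative of one, with a fixed rule for ties. This *base code* corrects fewer than $b/8$ errors regardless of the overall sign, which settles the case $D=1$.

For $D>1$, arrange the message in an array with $b/8$ rows and $(b/8)^{D-1}$ columns. Encode each column with the base code. Then encode each of the resulting $b$ rows with the code of depth $D-1$, and concatenate the rows.

To recover a message entry, apply the depth-$(D-1)$ decoder for its column to each row, store the $b$ results, and apply the base decoder to them. By induction, a row gives a wrong result only if it contains at least $(b/8)^{D-1}$ errors, for either overall sign. A wrong final output requires at least $b/8$ wrong rows, and hence at least $(b/8)^D$ errors. The rows are read consecutively, and each level of the recursion stores at most $b$ bits. ∎

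*Proof of Lemma 4.* For independent edges $e,e'$ drawn from layer $i$,

$$1-|\bar e_i|^2=\tfrac12\,\mathbb E\,|\langle e\rangle-\langle e'\rangle|^2\ge\tfrac{\delta^2}2\Pr(e\ne e')\ge\tfrac{\delta^2}2\theta_i.$$

For independent edges $e,e'$ drawn from layers $i$ and $i+1$,

$$4-|\bar e_i^++\bar e_{i+1}^-|^2\ge2-2(\bar e_i^+)^\top\bar e_{i+1}^-=\mathbb E\,|\langle e^+\rangle-\langle e'^-\rangle|^2\ge\delta^2\Pr(e^+\ne e'^-).$$

These inequalities give $P\ge\sum_i\theta_i$. If the head of $e_i$ differs from the tail of $e_{i+1}$, the last probability is at least $1-\theta_i-\theta_{i+1}$. Therefore

$$P\ge\theta_i+\theta_{i+1}+2\max(0,\,1-\theta_i-\theta_{i+1})\ge1.$$

Finally, every term of (10) vanishes when the distributions are concentrated on a path. ∎
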